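\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vpsi}{\boldsymbol{\Psi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\title{The Size of a Parametric Koopman Dictionary\\ at Every Prediction Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a parameter-independent dictionary must be for the powers of a continuous matrix family $K(u)$ to predict given observables of a dynamical system with a static parameter $u$. Guo, Korda, Kevrekidis and Li proved that some finite dictionary suffices for one step. We show that, for any number of steps, the least size is polynomially equivalent to the sum of three quantities: the width of the trajectories, their approximate Hankel rank, and their number of transients. The equivalence loses a factor $10$ in accuracy and a factor $2$ in horizon, and its constants depend neither on the horizon nor on the state dimension. It yields a necessary and sufficient condition for one dictionary to serve at all horizons. The condition holds for continuous families of non-expansive maps of a compact set, with no contraction or fading memory. Examples show that the number of transients cannot be omitted and that the last conclusion fails for time-varying parameters.
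\end{abstract}

\noindent\textbf{Keywords.} Koopman operator, parametric dynamics, dictionary size, Hankel matrix, almost periodicity

\noindent\textbf{MSC codes.} 47N70, 37M99, 41A46, 93B15

\section{Introduction}

Many dynamical models carry a parameter that is fixed during an experiment and changed between experiments, such as a material constant, a step size or a feedback gain. The Koopman approach~\cite{koopman} replaces each member of such a family by a linear operator on observables, which can be approximated by a matrix on a fixed~\cite{edmd} or learned~\cite{edmddl} dictionary. Building on~\cite{williams16}, Guo, Korda, Kevrekidis and Li~\cite{gkkl} learn one dictionary for the whole family and let only the matrix $K(u)$ depend on the parameter. Their Proposition~3.1 justifies this ansatz: on a compact parameter set, a finite dictionary and a continuous $K$ reproduce one step of the evolution of the target observables to any accuracy. It does not bound the size of the dictionary, and it does not cover the powers $K(u)^n$ that are used for prediction.

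Several results address more than one step. For a single map, predictions over a fixed horizon converge as the dictionary grows~\cite{kordamezic}. For a given dictionary there are computable error bounds~\cite{conradie}. Krishnan and Deka~\cite{kd} propagate one-step errors over a finite horizon for parametric families, and bound the closure error of a given shared dictionary from below. Guarantees for all time rest on additional structure, such as an exactly invariant subspace~\cite{hc}, a stable equilibrium~\cite{kms}, or fading memory~\cite{bc,go}. To our knowledge, no earlier result determines the dictionary size that a general family needs at a given horizon, or characterizes the families for which this size stays bounded.

We answer both questions for static parameters, the first up to polynomial equivalence. Theorem~\ref{thm:main} bounds the least size from above and below by three quantities defined from the trajectories alone. The constants are independent of the horizon, and no smoothness, stability or invariant measure is assumed. The one-step case contains~\cite[Proposition~3.1]{gkkl}. As a consequence, one dictionary serves at all horizons exactly when the trajectories satisfy a uniform compactness condition.

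Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} states the results and compares them with related methods. Section~\ref{sec:examples} contains three examples. The proofs of the general statements are in the appendices.

\section{Koopman models for parametric dynamical systems}
\label{sec:setting}

We follow the formulation of~\cite{gkkl}. The letter $C$ denotes absolute constants, which may change from line to line, and $\N_0=\{0,1,\dots\}$.

\subsection{Parametric dynamics and observables}

Let $m$ be a finite Borel measure on $X\subseteq\R^{N_x}$, and let $U\subset\R^{N_u}$ be compact. For $u\in U$, let $f_u=f(\cdot,u):X\to X$ be measurable, with Koopman operator $\Kcal(u)\phi=\phi\circ f_u$. The observables of interest $g=(g_1,\dots,g_{N_y})$ are real, bounded and measurable. We write $L^2=L^2(X,m)$ and $\Hcal=(L^2)^{N_y}$, with $\|h\|^2=\sum_j\|h_j\|^2$. The sequence to be predicted is
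\[
F_u(n)=\Kcal(u)^ng=g\circ f_u^n\in\Hcal,\qquad n\in\N_0 .
\]
We rescale $g$ so that $\|F_u(n)\|\le1$. Our only further hypothesis at horizon $T$ is
\begin{equation}
u\mapsto F_u(n)\text{ is continuous from $U$ to $\Hcal$ for }0\le n\le T.
\tag{$\mathrm{H}_T$}
\end{equation}
The assumptions of~\cite{gkkl}, namely $g_j\in C_b(X)$ and $f(x,\cdot)$ continuous for almost every $x$, give $(\mathrm H_1)$ by dominated convergence. If $f$ is jointly continuous, the same argument gives $(\mathrm H_T)$ for all $T$. Joint continuity can be replaced by $\sup_u\|\Kcal(u)\|<\infty$, since $\Kcal(u)$ and its powers are then strongly continuous in $u$ by the density of $C_b(X)$ in $L^2$.

\subsection{Parametric Koopman models}

A \emph{model of size $N\ge1$} consists of a dictionary $\vpsi=(\psi_1,\dots,\psi_N)^\top$ with $\psi_i\in L^2$, vectors $\va_j\in\R^N$ with $g_j=\va_j^\top\vpsi$, and a continuous map $K:U\to\R^{N\times N}$. Its prediction is
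\[
G_u(n)=\big(\va_j^\top K(u)^n\vpsi\big)_{j=1}^{N_y}.
\]
Let $N(\eps,T)$ be the least size of a model with
\begin{equation}\label{eq:accuracy}
\|F_u(n)-G_u(n)\|\le\eps\qquad\text{for all }u\in U,\ 0\le n\le T,
\end{equation}
or $\infty$ if there is none. In this notation, \cite[Proposition~3.1]{gkkl} says that $N(\eps,1)<\infty$. As in that proposition, the error is measured on the observables $g$ and not on the other dictionary elements.

\section{Finite-dimensional approximation over many steps}
\label{sec:main}

\subsection{Three measures of complexity}

\paragraph{Width.} Let $W(\eps,T)$ be the least dimension of a subspace $E\subset L^2$ such that every $F_u(n)$ with $u\in U$ and $0\le n\le T$ is within $\eps$ of $E^{N_y}$. Under $(\mathrm H_T)$ these points form a compact set, so $W(\eps,T)<\infty$.

\paragraph{Approximate Hankel rank.} For a sequence $F$ in a Hilbert space, consider the rows
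\[
\big(F(k+n)\big)_{0\le n\le T},\qquad 0\le k\le T,
\]
with the maximum norm in $n$. Let $R(F;\eps,T)$ be the least $r\ge1$ such that all rows are within $\eps$ of one subspace of dimension at most $r$. The subspace need not be shift invariant. We put $R(\eps,T)=\max_uR(F_u;\eps,T)$, which is at most $T+1$.

\paragraph{Number of transients.} A \emph{segment} is an interval $[a,b]$ with integers $1\le a\le b\le T$. It is \emph{$\eps$-repeated} if there is an integer $q$ with $b\le q\le T-b$ and
\[
\|F(n+q)-F(n)\|\le\eps\qquad\text{for }a\le n\le b .
\]
Otherwise it is \emph{$\eps$-transient}. Segments $[a_1,b_1],\dots,[a_d,b_d]$ are \emph{separated} if $a_{i+1}\ge2b_i$ for all $i$. Let $D(F;\eps,T)$ be the largest number of separated $\eps$-transient segments, and put $D(\eps,T)=\max_uD(F_u;\eps,T)$. Thus $D$ counts the time scales on which something happens that does not happen again. A segment ending at $T$ is always transient, and $1\le D(\eps,T)\le1+\log_2T$.

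\subsection{Two-sided bounds on the dictionary size}

The two parts of the following theorem are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{theorem}\label{thm:main}
Let $0<\eps\le\frac12$, let $T\ge1$ be an integer, and assume $(\mathrm H_T)$.
\begin{enumerate}
\item[(i)] We have
\[
N(10\eps,T)\le W(\eps,T)+C\,N_y(N_u+1)\,D(3\eps,T)\,R(\eps,T)^2\,\frac{\log^2(1/\eps)}{\eps^2}.
\]
A model within this bound can be chosen with $K$ smooth and $\sup_{u\in U,\,n\ge0}\|K(u)^n\|<\infty$. If the $g_j$ are linearly independent and $\dim L^2=\infty$, its dictionary can be chosen orthonormal.
\item[(ii)] Conversely,
\[
W(\eps,T)\le N(\eps,T),\qquad R(\eps,T)\le N(\eps,2T),\qquad D(3\eps,T)\le C\,N(\eps,T)^3\log(1/\eps).
\]
\end{enumerate}
\end{theorem}

With $\Xi(\eps,T)=W(\eps,T)+R(\eps,T)+D(3\eps,T)$, the theorem gives
\[
N(10\eps,T)\lesssim\Xi(\eps,T)^3,\qquad \Xi(\eps,T)\lesssim N(\eps,2T)^3,
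\]
where the implied constants depend only on $\eps$, $N_y$ and $N_u$. In particular, the error $\eps$ in the Hankel matrix is not amplified by the $T$ applications of $K(u)$.

The construction does not propagate a one-step error. On an interval $[s,8s]$, low Hankel rank forces $F_u$ to be close to a trigonometric polynomial with few terms. A repeated segment of any length can be translated into such an interval, so $O(D)$ polynomials cover the whole horizon. We pass from one to the next by means of small Markov chains, which are themselves linear systems. Finally, the models for different parameters are assembled at the cost of a factor $N_u+1$.

We now relate the theorem to neighbouring results. Kronecker's theorem identifies the Hankel matrices of finite rank with linear recurrences. The theorem of Adamjan, Arov and Kre\u{\i}n~\cite{aak} is an approximate version in operator norm, and applies to sequences that tend to zero. For finite positive semidefinite Hankel matrices, low-rank Hankel approximations in Frobenius norm are given in~\cite{kapralov}, with rank logarithmic in the size. Requirement~\eqref{eq:accuracy} leads instead to entrywise approximate rank, as studied in~\cite{alsv}. In that norm, width and rank alone do not bound the size of a model polynomially (Section~\ref{sec:gap}). This is why $D$ is needed.

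Two tools in the proof are borrowed. The estimate on a single interval combines averaging over almost periods, a standard device in additive combinatorics, with Maurey's sampling argument in the form used by Croot, \L aba and Sisask~\cite{cls}. The assembly over $U$ uses the shifted grids familiar from dimension theory~\cite{ostrand}.

\subsection{Horizon-independent dictionaries for prediction}

Because its constants do not involve $T$, Theorem~\ref{thm:main} leads to an exact criterion. The next two statements are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:free}
Assume $(\mathrm H_T)$ for all $T$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\sup_TN(\eps,T)<\infty$ for every $\eps>0$.
\item[(b)] The set $\{F_u(n):u\in U,\ n\in\N_0\}$ is totally bounded. Moreover, for every $\eps>0$ there is $M$ such that, for each $u$, the set $\N_0$ splits into at most $M$ classes with
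\[
\sup_{n\ge0}\|F_u(k+n)-F_u(l+n)\|\le\eps\quad\text{whenever $k$ and $l$ are in the same class.}
\]
\item[(c)] For every $\eps>0$ there are a dictionary $\vpsi$, vectors $\va_j$ with $g_j=\va_j^\top\vpsi$, and $\Gamma_0<\infty$ such that, for every $T$, some smooth $K$ satisfies~\eqref{eq:accuracy} and $\sup_{u,n}\|K(u)^n\|\le\Gamma_0$.
\end{enumerate}
In case (c), the same dictionary carries a matrix family $K_\infty$, possibly discontinuous, whose error is at most $\eps$ for all $u\in U$ and all $n\in\N_0$.
\end{corollary}

If $\sup_{u,n}\|\Kcal(u)^n\|<\infty$, for example if every $f_u$ preserves $m$, the second half of (b) follows from the first. When $U$ is a single point, (b) is asymptotic almost periodicity, and the corollary reduces to the classical theory~\cite{frechet,dlg}. For a family, it is not enough that each member satisfies (b); see Section~\ref{sec:fold}.

\begin{corollary}\label{cor:stable}
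Let $X$ be compact, $m(X)=1$, $|g|\le1$, and let $f$ be continuous. Suppose that for some $\kappa>0$,
\begin{equation}\label{eq:stable}
|g(f_u^n(x))-g(f_u^n(x'))|\le\kappa|x-x'|\qquad\text{for all }u,n,x,x'.
\end{equation}
Let $0<\eps\le\frac12$, and let $X$ be partitioned into $M$ Borel sets of diameter at most $\eps/(2\kappa)$. Then
\[
\sup_TN(10\eps,T)\le C\,N_y(N_u+1)\,M^3\log(2M)\,\frac{\log(1/\eps)}{\eps^2}.
\]
\end{corollary}

One can take $M=O(\eps^{-N_x})$, so the bound is polynomial in $1/\eps$. Condition~\eqref{eq:stable} holds whenever $g$ is Lipschitz and the maps $f_u$ are non-expansive. It allows persistent oscillations, continua of equilibria, and relaxation times that are unbounded over $U$. An example is projected gradient descent for a $\beta$-smooth convex function on a compact convex set, with step size $u\in[0,2/\beta]$.

\subsection{Time-varying parameters and control}

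For a control system $x_{n+1}=f(x_n,u_n)$, the model predicts $g_j(x_n)$ by $\va_j^\top K(u_{n-1})\cdots K(u_0)\vpsi(x_0)$. Compositions of non-expansive maps are non-expansive, so one might expect Corollary~\ref{cor:stable} to persist. It does not, even for an integrator with soft saturation.

\begin{proposition}\label{prop:switch}
Let $X=[-2,2]$ with normalized Lebesgue measure, $U=[-1,1]$, $g(x)=x/2$, and
\[
f(x,u)=\sigma(x+u),\qquad
\sigma(y)=\begin{cases}y,&|y|\le1,\\ \operatorname{sign}(y)\,(1+|y|)/2,&|y|>1.\end{cases}
\]
Fix $\eps<\frac12$. The least size of a model that predicts $g(x_n)$ with $L^2$ error at most $\eps$ for all input sequences of length $n\le T$ tends to infinity with $T$. This remains true if $K$ is allowed to be discontinuous.
\end{proposition}

The proof is in Appendix~\ref{app:switch}. For static $u$ the same system satisfies Corollary~\ref{cor:stable}. Static and time-varying parameters, which the one-step result cannot distinguish, therefore behave differently over long horizons.

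\section{Examples}
\label{sec:examples}

In all three examples, $f$ and $g$ are continuous and the Koopman operators are bounded on $L^2$.

\subsection{Unbounded growth at a fold bifurcation}
\label{sec:fold}

Let $X=[-1,1]$ with normalized Lebesgue measure, $U=[0,1]$, $g(x)=x$, and
\[
f(x,u)=x+\tfrac18(1-x)(u+x^2).
\]
Each $f_u$ is increasing and satisfies $f_u(x)\ge x$. Hence $F_u(n)$ converges as $n\to\infty$, and each member of the family satisfies Corollary~\ref{cor:free}(b) on its own.

We have $f_0^T(-1)\le0$ and $f_1^T(-1)\to1$, so for large $T$ there is $u$ with $f_u^T(-1)=\frac14$. The interval $[-1,f_u(-1)]$ has measure at least $\frac18$. It is mapped by $f_u^T$ into $[\frac14,\frac12]$, where $f_u(x)-x\ge2^{-8}$. Therefore $\|F_u(T+q)-F_u(T)\|\ge2^{-11}$ for every $q\ge1$. Rows $k<l$ of the Hankel matrix thus differ by at least $2^{-11}$ in column $T-k$. If $3\eps<2^{-11}$, Lemma~\ref{lem:classes} and Theorem~\ref{thm:main}(ii) give
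\[
N(\eps,2T)\ge\frac{\log(T+1)}{\log(9/\eps)}.
\]

\subsection{Small width and rank with a large dictionary}
\label{sec:gap}

We show that $D$ cannot be removed from Theorem~\ref{thm:main}(i), even when $U$ is a point. Let $d$ be even, let $B$ be a large absolute integer constant, and put
\[
y(n)=\sum_{j=1}^d(-1)^je^{-n/\tau_j},\qquad\tau_j=B^{3j}.
\]
Take $X=\N_0$, $f(x)=x+1$, $g=y$, and $m(\{x\})=(1-\theta)\theta^x$ with $\theta=10^{-4}$.

Since $e^{-n/\tau_j}$ is nondecreasing in $j$, we can write $e^{-n/\tau_j}=\sum_{i\le j}\pi_i(n)$ with $\pi_i\ge0$ and $\sum_i\pi_i\le1$. Put $s_i=\sum_{j=i}^d(-1)^j\in\{0,1\}$ and $s_{d+1}=0$. Then
\begin{equation}\label{eq:gap}
y(k+n)=\sum_{i,i'}\pi_i(k)\pi_{i'}(n)\big(s_{i'}+(s_i-s_{i'})\mathbf 1_{i'\le i}\big).
\end{equation}
The bracket equals $s_{\max(i,i')}$, so $0\le y\le1$. Using $E=\operatorname{span}\{\mathbf 1_{\{0\}}\}$ gives $W(\frac1{100},T)\le1$.

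We recall the standard bound on the approximate rank of $(\mathbf 1_{i'\le i})$. Splitting $\{1,\dots,i\}$ into dyadic intervals writes $\mathbf 1_{i'\le i}$ as an inner product of two vectors of squared length $O(\log d)$. By the Johnson--Lindenstrauss lemma~\cite{jl}, the inner products of $2d$ unit vectors can be reproduced within $\delta$ in dimension $O(\delta^{-2}\log d)$. So the matrix is entrywise within $\frac1{100}$ of one of rank $O(\log^3d)$. Substituting it in~\eqref{eq:gap}, with $n+x$ in place of $n$, gives $R(\frac1{100},T)=O(\log^3d)$ for all $T$.

Now consider the separated segments with $a_j=\tau_j/B$ and $b_j=B\tau_j$. From $1-t\le e^{-t}\le1/t$ we get, uniformly in $j$, $d$ and $q\ge b_j$,
\[
y(a_j)=s_j+O(1/B),\qquad y(b_j)=s_{j+1}+O(1/B),\qquad y(q+b_j)-y(q+a_j)=O(1/B).
\]
As $|s_j-s_{j+1}|=1$, we have $|y(n+q)-y(n)|\ge0.4$ for $n=a_j$ or $n=b_j$, provided $B$ is large enough. Hence $D(\frac3{10},T)\ge d$ for $T\ge b_d$. Theorem~\ref{thm:main}(ii) gives $N(\frac1{10},T)\ge d^{1/3}/C$, which outgrows every polynomial in the width and the rank.

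\subsection{Loss of continuity at infinite horizon}

The family $K_\infty$ in Corollary~\ref{cor:free} cannot always be taken continuous. Let $X=\N_0\times(\R/2\pi\Z)$, with mass $2^{-k-1}$ spread uniformly on the $k$th circle. Let $U=[0,1]$, $g(k,\theta)=\sin\theta$, and
\[
f_u(k,\theta)=\big(k+1,\ \theta+\vartheta_u(k+1)-\vartheta_u(k)\big),\qquad
\vartheta_u(k)=(1-e^{-uk})\cos(k/u),\quad\vartheta_0=0 .
\]
Then $F_u(n)(k,\theta)=\sin(\theta+\vartheta_u(k+n)-\vartheta_u(k))$. These functions form a totally bounded set, since on each circle they lie in the span of $\sin\theta$ and $\cos\theta$. The sequence $F_0$ is constant. For $u>0$, the shifted sequence $F_u(l+\cdot)$ is a Lipschitz function of $(e^{-ul},e^{\ii l/u})$, uniformly in $u$. So condition (b) holds.

The inner product of $F_u(n)$ with the unit vector $2\cos\theta\,\mathbf 1_{k=0}$ is $\frac12\sin\vartheta_u(n)$. If $1/(\pi u)$ is irrational, then by equidistribution the Ces\`aro means of $\frac12e^{-\ii n/u}\sin\vartheta_u(n)$ tend to
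\[
c=\frac1{4\pi}\int_0^{2\pi}\cos t\,\sin(\cos t)\,dt>0 .
\]
Suppose that $K_\infty$ has error $\eps<c$ for all time. Then $G_u$ is bounded, and the means of $e^{-\ii n/u}G_u(n)$ do not tend to zero. Averaging the Cayley--Hamilton recurrence for $G_u$ against $e^{-\ii n/u}$ shows that $e^{\ii/u}$ is an eigenvalue of $K_\infty(u)$. These numbers accumulate on the whole unit circle as $u\to0$, so $K_\infty$ is discontinuous at $0$.

\section{Conclusion}

For static parameters, the size of a shared Koopman dictionary is governed at every horizon by a width, an approximate Hankel rank and a count of transients. This identifies the families that admit one dictionary for all time, and they include the continuous non-expansive families on compact sets. We do not claim that the exponents or the factor $10$ in Theorem~\ref{thm:main} are optimal. The results concern the existence of models and do not show that training finds them. A criterion for time-varying parameters remains open, and Proposition~\ref{prop:switch} shows that equicontinuity is not sufficient there.

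\appendix

\section{Proof of Theorem~\ref{thm:main}(i)}
\label{app:upper}

In the first three statements, $F$ is a sequence in the unit ball of any real Hilbert space, and $0<\eps\le\frac12$ and $T$ are fixed. We say that $F$ \emph{has at most $M$ classes} if $\{0,\dots,T\}$ splits into at most $M$ sets such that
\[
\max_{0\le n\le T}\|F(k+n)-F(l+n)\|\le3\eps\quad\text{whenever $k$ and $l$ lie in the same set.}
\]
We use the following \emph{volume bound}: for $0<\delta\le1$, a ball of radius $2$ in a real normed space of dimension at most $r$ splits into at most $(9/\delta)^r$ sets of diameter at most $\delta$. Indeed, a maximal $\delta/2$-separated subset has at most $(1+8/\delta)^r$ points.

\begin{lemma}\label{lem:classes}
If $R(F;\eps,T)\le r$, then $F$ has at most $(9/\eps)^r$ classes. If $F$ has at most $M$ classes, then $D(F;3\eps,T)\le M+1$.
\end{lemma}

\begin{proof}
The approximants of the rows have norm at most $1+\eps\le2$, so the first claim follows from the volume bound with $\delta=\eps$.

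For the second, take $d>M+1$ separated segments $[a_i,b_i]$. There are $i<j<d$ with $a_i$ and $a_j$ in the same class. Then $q=a_j-a_i$ satisfies $q\ge2b_i-a_i\ge b_i$ and $q+b_i\le2a_j\le a_{j+1}\le T$. So $[a_i,b_i]$ is $3\eps$-repeated.
\end{proof}

\begin{lemma}\label{lem:scale}
Let $R(F;\eps,T)\le r$, let $F$ have at most $M$ classes, and put $L=\lceil576\,r\eps^{-2}\log(16M)\rceil$. For integers $1\le s\le t\le\min(8s,T)$ there is
\[
p(n)=\re\sum_{l=1}^Lv_le^{\ii\omega_ln},
\]
with $\omega_l\in\R$ and $v_l$ in the complexified Hilbert space, such that
\[
\sum_l\|v_l\|\le8\sqrt r,\qquad \sup_{n\in\Z}\|p(n)\|\le3,\qquad\max_{s\le n\le t}\|p(n)-F(n)\|\le5\eps .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: an approximant with small Fourier norm.}
Let $Q=t+1$ and $I=\{0,\dots,\lfloor s/2\rfloor\}$, so that $Q\le16|I|$. For $k\in I$, let $H_k$ be the approximant of the $k$th row, restricted to $\{0,\dots,t\}$ and extended $Q$-periodically. Define
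\[
\Phi(n)=\frac1{|I|}\sum_{k\in I}H_k(n-k).
\]
Then $\|\Phi(n)\|\le2$ for all $n$, and $\|\Phi(n)-F(n)\|\le\eps$ for $\lfloor s/2\rfloor\le n\le t$.

Choose a basis $(\beta_i)$ of the span of the $H_k$ that is orthonormal for the inner product $Q^{-1}\sum_{n=0}^t\langle\beta(n),\beta'(n)\rangle$. It has at most $r$ elements, and $H_k=\sum_i\alpha_i(k)\beta_i$ with $\sum_i\alpha_i(k)^2\le4$. Write $\widehat\phi(\xi)=Q^{-1}\sum_{n=0}^t\phi(n)e^{-2\pi\ii\xi n/Q}$ for $\xi\in\Z/Q\Z$. Then
\[
\widehat\Phi(\xi)=\sum_i\gamma_i(\xi)\widehat\beta_i(\xi),\qquad
\gamma_i(\xi)=\frac1{|I|}\sum_{k\in I}\alpha_i(k)e^{-2\pi\ii\xi k/Q}.
\]
Parseval's identity gives $\sum_{i,\xi}|\gamma_i(\xi)|^2\le4Q/|I|\le64$ and $\sum_{i,\xi}\|\widehat\beta_i(\xi)\|^2\le r$. By the Cauchy--Schwarz inequality,
\[
\Lambda:=\sum_\xi\|\widehat\Phi(\xi)\|\le8\sqrt r .
\]

\textbf{Step 2: averaging over one class.}
Some class meets $I$ in a set $I_0$ with $|I_0|\ge|I|/M\ge Q/(16M)$. Let $c=\max I_0$ and
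\[
(\Acal\phi)(n)=\frac1{|I_0|}\sum_{k\in I_0}\phi(n-c+k).
\]
Let $s\le n\le t$ and $k\in I_0$. Then $n-c+k\in[\lfloor s/2\rfloor,t]$. Also $\|F(n-c+k)-F(n)\|\le3\eps$, because $k$ and $c$ share a class and $0\le n-c\le T$. Hence $\|\Acal\Phi-F\|\le4\eps$ on $[s,t]$, while $\|\Acal\Phi\|\le2$ everywhere. It remains to approximate $\Acal\Phi$ uniformly within $\eps$.

\textbf{Step 3: sampling.}
If $\Lambda=0$, take $p=0$. Otherwise draw $\xi_1,\dots,\xi_L$ independently with probabilities $\|\widehat\Phi(\xi)\|/\Lambda$, and put
\[
\Phi_L(n)=\frac\Lambda L\re\sum_{l=1}^L\frac{\widehat\Phi(\xi_l)}{\|\widehat\Phi(\xi_l)\|}e^{2\pi\ii\xi_ln/Q},\qquad Z(n)=\|\Phi_L(n)-\Phi(n)\| .
\]
Here $\Phi_L(n)$ is an average of $L$ independent vectors with mean $\Phi(n)$ and norm at most $\Lambda$. Thus $\mathbb EZ(n)\le\Lambda/\sqrt L$.

The bounded differences inequality~\cite{mcdiarmid} states that $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2Lb^2/8}$ if $Z$ is a function of $L$ independent variables and changes by at most $b$ when one of them changes. We apply it with $b=2\Lambda/L$ and $\lambda=\sqrt{L\log(16M)}/\Lambda$, and average over $n$. This shows that some sample satisfies
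\[
\frac1Q\sum_{n=0}^te^{\lambda Z(n)}\le\exp\Big(\frac{\lambda\Lambda}{\sqrt L}+\frac{\lambda^2\Lambda^2}{2L}\Big).
\]
The operator $\Acal$ averages over at least $Q/(16M)$ distinct residues. By Jensen's inequality, for every $n\in\Z$,
\[
\Acal Z(n)\le\frac1\lambda\log\big(\Acal e^{\lambda Z}\big)(n)
\le\frac{\log(16M)}\lambda+\frac\Lambda{\sqrt L}+\frac{\lambda\Lambda^2}{2L}
\le3\Lambda\sqrt{\frac{\log(16M)}L}\le\eps .
\]
Take $p=\Acal\Phi_L$. Then $\|p-\Acal\Phi\|\le\Acal Z\le\eps$. Since $\Acal$ multiplies each exponential by a number of modulus at most one, $\sum_l\|v_l\|\le\Lambda$.
\end{proof}

For an integer $\Delta\ge1$, a \emph{$\Delta$-realization} is a triple $(\Theta,A,z)$, where $A\in\R^{\Delta\times\Delta}$, $z\in\R^\Delta$, and $\Theta$ is a linear map from $\R^\Delta$ to the Hilbert space, such that $\|\Theta\|$, $|z|$ and $\sup_n\|A^n\|$ are at most $\Delta$. Its \emph{error} for $F$ is $\max_{1\le n\le T}\|\Theta A^nz-F(n)\|$.

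\begin{proposition}\label{prop:single}
Let $R(F;\eps,T)\le r$ and $D(F;3\eps,T)\le d$, and let $F$ have at most $M$ classes. For every integer
\[
\Delta\ge C\,d\,r\,\eps^{-2}\log(2M)\log(1/\eps),
\]
there is a $\Delta$-realization with error at most $9\eps$.
\end{proposition}

\begin{proof}
\textbf{Step 1: covering the horizon by few windows.}
Put $t_0=2$. Given a power of two $t_i\le2T$, let $t_{i+1}$ be the least power of two with $t_{i+1}\ge2t_i$ for which
\[
\Sigma_i=[t_i/2,\ \min(4t_{i+1},T)]
\]
is $3\eps$-transient. It exists because $[t_i/2,T]$ is transient. Stop at the first index $h$ with $t_h>2T$. Since $t_{i+5}/2\ge8t_{i+1}$, the segments $\Sigma_0,\Sigma_5,\Sigma_{10},\dots$ are separated. Thus $h\le5d$.

For $0\le i<h$ define the window
\[
J_i=[t_i/2,\ \min(2t_{i+1},T)].
\]
If $t_{i+1}=2t_i$, Lemma~\ref{lem:scale} applies to $J_i$. Otherwise the minimality of $t_{i+1}$ shows that $J_i=[a,b]$ is $3\eps$-repeated, with some shift $q\ge b$. The lemma then applies to $[a+q,b+q]$, and we translate the resulting polynomial back by $q$. In both cases we obtain a polynomial $p_i$ with $L$ terms, with coefficient norms summing to at most $8\sqrt r$, and with
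\[
\|p_i\|\le3\ \text{ on }\Z,\qquad\|p_i-F\|\le8\eps\ \text{ on }J_i .
\]

\textbf{Step 2: a partition of unity in time.}
Let $\nu=\lceil6\log(8/\eps)\rceil$ and $\nu_i=\min(\nu,t_i)$. Put $\zeta_0=1$, $\zeta_h=0$ and
\[
\zeta_i(n)=\mathbb P\big(\mathrm{Bin}(n,\nu_i/t_i)\ge\nu_i\big),\qquad1\le i<h .
\]
As $i$ grows, $\nu_i$ does not decrease and $\nu_i/t_i$ does not increase. So the weights $w_i=\zeta_i-\zeta_{i+1}$, $0\le i<h$, are nonnegative and sum to one. For $1\le i<h$ we have
\[
\zeta_i(n)\le e^{-\nu/6}\ \text{ if }n<t_i/2,\qquad1-\zeta_i(n)\le e^{-\nu/6}\ \text{ if }n>2t_i .
\]
When $t_i\le\nu$, this holds because $\zeta_i(n)=\mathbf 1_{n\ge t_i}$. When $t_i>\nu$, it follows from Chernoff's bounds for a binomial variable $Y$, namely $\mathbb P(Y\ge2\mu)\le e^{-\mu/3}$ if $\mathbb EY\le\mu$, and $\mathbb P(Y\le\mu/2)\le e^{-\mu/8}$ if $\mathbb EY\ge\mu$.

Fix $1\le n\le T$. If $n\notin J_i$, then $n<t_i/2$ or $n>2t_{i+1}$. The indices of the first kind form a final part of $\{1,\dots,h-1\}$, and those of the second kind an initial part of $\{0,\dots,h-2\}$. By telescoping, their total weight is at most $2e^{-\nu/6}\le\eps/4$. Since $\|p_i-F\|\le4$ on $\N_0$, the sequence
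\[
G=\sum_{i=0}^{h-1}w_ip_i=p_0+\sum_{i=1}^{h-1}\zeta_i\,(p_i-p_{i-1})
\]
satisfies $\|G-F\|\le9\eps$ on $[1,T]$.

\textbf{Step 3: realization.}
The sequence $G$ is a sum of at most $2hL$ terms $\zeta_i(n)\re(ve^{\ii\omega n})$. For $i\ge1$, let $P_i$ be the column-stochastic matrix of the Markov chain on $\{0,\dots,\nu_i\}$ that moves up with probability $\nu_i/t_i$, otherwise stays, and is absorbed at $\nu_i$. Then $\zeta_i(n)$ is the $(\nu_i,0)$ entry of $P_i^n$. Put $P_0=(1)$, and let $O_\omega$ be the plane rotation by $\omega$.

Each term is the output of the matrix $P_i\otimes O_\omega$, started at a coordinate vector, through a linear map of norm at most $\|v\|$. The powers of this matrix have norm at most $\sqrt{\nu+1}$. The direct sum of these systems has dimension at most $4hL(\nu+1)$, with $\|\Theta\|\le16h\sqrt r$ and $|z|\le\sqrt{2hL}$. All these numbers are at most $\Delta$ if $C$ is large enough. We pad with zeros to reach dimension $\Delta$.
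\end{proof}

The next lemma passes from single parameters to the family. Its dictionary is chosen before $T$.

\begin{lemma}\label{lem:assembly}
Let $E\subset L^2$ be finite dimensional, let $\Delta\ge1$ be an integer, and let $\eps>0$. There are a dictionary $\vpsi$ of size
\[
N_y+\dim E+N_y(N_u+1)\Delta,
\]
vectors $\va_j$ with $g_j=\va_j^\top\vpsi$, and $\Gamma_0<\infty$ with the following property. Suppose that $T$ is such that $(\mathrm H_T)$ holds, every $F_u(n)$ with $n\le T$ is within $\eps$ of $E^{N_y}$, and every $F_u$ has a $\Delta$-realization with error at most $9\eps$. Then some smooth $K$ with $\sup_{u,n}\|K(u)^n\|\le\Gamma_0$ satisfies~\eqref{eq:accuracy} with $10\eps$ in place of $\eps$. If the $g_j$ are linearly independent and $\dim L^2=\infty$, the dictionary can be taken orthonormal.
\end{lemma}

\begin{proof}
\textbf{Step 1: a cover with $N_u+1$ colours.}
By uniform continuity there is $\delta>0$ such that $\|F_u(n)-F_v(n)\|\le\eps/2$ whenever $n\le T$ and $u,v\in U$ lie in a cube of side $\delta$. For $0\le s\le N_u$, give colour $s$ to the disjoint open cubes
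\[
\delta\Big(k+\tfrac s{N_u+1}(1,\dots,1)+(0,1)^{N_u}\Big),\qquad k\in\Z^{N_u}.
\]
Each coordinate of a point lies on the grid of at most one colour, so the cubes of all colours cover $\R^{N_u}$. Keep the finitely many cubes $O$ that meet $U$. Choose $\varphi_O,\chi_O\in C_c^\infty(O)$ with values in $[0,1]$ such that $\sum_O\varphi_O=1$ on $U$ and $\chi_O=1$ on the support of $\varphi_O$.

\textbf{Step 2: a smooth family of realizations.}
For each $O$, let $(\Theta_O,A_O,z_O)$ be the given realization at some point of $O\cap U$. Let $\Pi$ be the orthogonal projection of $\Hcal$ onto $E^{N_y}$. For each colour form the triple
\[
\Big(\sum_O\varphi_O(u)\,\Pi\Theta_O,\ \ \sum_O\chi_O(u)A_O,\ \ \sum_O\chi_O(u)z_O\Big),
\]
where the sums run over the cubes of that colour and so have at most one nonzero term. Let $(\Theta(u),A(u),z(u))$ be the direct sum over the colours, with the outputs added. It has dimension $\Delta'=(N_u+1)\Delta$, and $\|\Theta(u)\|$, $|z(u)|$ and $\|A(u)^n\|$ are at most $\Delta'$. Moreover,
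\[
\Theta(u)A(u)^nz(u)=\sum_{\text{all }O}\varphi_O(u)\,\Pi\Theta_OA_O^nz_O .
\]
For $u\in O\cap U$ and $1\le n\le T$, Pythagoras' theorem gives
\[
\|F_u(n)-\Pi\Theta_OA_O^nz_O\|^2\le\eps^2+(9.5\,\eps)^2<(9.6\,\eps)^2 .
\]
By convexity, $\Theta(u)A(u)^nz(u)$ is within $9.6\,\eps$ of $F_u(n)$.

\textbf{Step 3: the dictionary.}
Let $V=\R^{N_y}\oplus E\oplus(\R^{\Delta'})^{N_y}$. Define $\iota:V\to L^2$ by $\iota(c,e,y)=\sum_jc_jg_j+e$, and let $\va_j\in V$ be the $j$th coordinate vector of the first summand. Write $\Theta_j(u):\R^{\Delta'}\to E$ for the components of $\Theta(u)$. Define $B(u):V\to V$ by
\[
B(u)(c,e,y)=\Big(0,\ \sum_j\Theta_j(u)y_j',\ y'\Big),\qquad y_j'=A(u)\big(c_jz(u)+y_j\big).
\]
For $n\ge1$, the power $B(u)^n$ is given by the same formula with $A(u)^n$ in place of $A(u)$. Hence $\|B(u)^n\|$ is bounded in terms of $\Delta'$ and $N_y$, and
\[
\iota\va_j=g_j,\qquad\iota B(u)^n\va_j=\Theta_j(u)A(u)^nz(u)\quad(n\ge1).
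\]
Fix a basis of $V$. Let $\vpsi$ be its image under $\iota$, and let $K(u)$ be the transpose of the matrix of $B(u)$. In these coordinates $\va_j^\top K(u)^n\vpsi=\iota B(u)^n\va_j$, so the error is at most $9.6\,\eps$. None of $V$, $\iota$ and $\va_j$ depends on $T$.

For the last assertion, let $J:V\to L^2$ vanish on $\R^{N_y}$ and embed the sum of the other two summands isometrically in the orthogonal complement of $\iota V$. For $\eta>0$, the map $\iota+\eta J$ is injective and sends $\va_j$ to $g_j$. By the bound on $\|B(u)^n\|$, we can fix $\eta$ independently of $T$ so that replacing $\iota$ by $\iota+\eta J$ adds at most $0.4\,\eps$ to the error. Now choose a basis of $V$ whose image is orthonormal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $r=R(\eps,T)$ and $d=D(3\eps,T)$. By Lemma~\ref{lem:classes}, every $F_u$ has at most $M=(9/\eps)^r$ classes, and $\log(2M)\le Cr\log(1/\eps)$. Proposition~\ref{prop:single} gives every $F_u$ a $\Delta$-realization with error at most $9\eps$, where $\Delta=\lceil Cdr^2\eps^{-2}\log^2(1/\eps)\rceil$. Apply Lemma~\ref{lem:assembly} with a subspace $E$ that attains $W(\eps,T)$.
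\end{proof}

\section{Proof of Theorem~\ref{thm:main}(ii)}
\label{app:lower}

Let $S$ denote the shift, $(S\phi)(n)=\phi(n+1)$. The following lemma requires neither stability nor diagonalizability.

\begin{lemma}\label{lem:transients}
Let $0<\eps\le\frac12$. Suppose that $G:\N_0\to\Hcal$ satisfies $\chi(S)G=0$ for a monic real polynomial $\chi$ of degree $N\ge1$, and that $\|G(n)\|\le2$ for $n\le T$. Then $D(G;\eps,T)\le CN^3\log(1/\eps)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: critical intervals.}
Put
\[
\delta=4^{-N}\eps/2,\qquad M=\lceil(9/\delta)^N\rceil,\qquad\Gamma=8NM .
\]
For a root $\lambda$ of $\chi$ with $0<|\lambda|<1$, let $\tau_\lambda=1/\log(1/|\lambda|)$. Put $\tau_\lambda=0$ if $\lambda=0$, and $\tau_\lambda=\infty$ if $|\lambda|\ge1$. Call the intervals $[1,\Gamma]$, $[T/\Gamma,T]$ and $[\tau_\lambda/\Gamma,\Gamma\tau_\lambda]$, for $0<\tau_\lambda<\infty$, \emph{critical}.

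There are at most $N+2$ critical intervals. Each has endpoints in ratio at most $\Gamma^2$, so it meets at most $1+2\log_2\Gamma\le CN^2\log(1/\eps)$ members of a separated family. It therefore suffices to show that a segment $[a,b]$ meeting no critical interval is $\eps$-repeated. For such a segment, $a>\Gamma$ and $b<T/\Gamma$, and every root is either \emph{fast}, with $\tau_\lambda<a/\Gamma$, or \emph{slow}, with $\tau_\lambda>\Gamma b$.

\textbf{Step 2: an almost period at later times.}
Let $T'=\lfloor T/2\rfloor$, and note that $4NMb\le T'$. By the recurrence, the shifts of $G$ span a space of dimension at most $N$. The $M+1$ sequences $(G(jb+n))_{0\le n\le T'}$, $1\le j\le M+1$, have maximum norm at most $2$. By the volume bound, two of them, with indices $j<j'$, are within $\delta$ of each other. Put $k=jb$, $q=(j'-j)b$ and $\phi=S^qG-G$. Then $k$ and $q$ lie in $[b,Mb]$, we have $\chi(S)\phi=0$, and
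\[
\|\phi\|\le4\ \text{ on }[0,T'],\qquad\|\phi\|\le\delta\ \text{ on }[k,T'] .
\]

\textbf{Step 3: extrapolating back to $[a,b]$.}
Let $s=\lfloor a/N\rfloor\ge a/(2N)$. Slow roots satisfy $|\lambda|^{-k}\le e<3$. Fast roots satisfy
\[
|\lambda|^s\le e^{-\Gamma/(2N)}=e^{-4M}\le\delta/4 .
\]
With roots counted by multiplicity, the polynomial $\prod_{\rm slow}(1-\lambda^{-k}z^k)\prod_{\rm fast}(z^s-\lambda^s)$ is divisible by $\chi(z)$. Working in the complexification of $\Hcal$, we obtain for $n\ge a\ge Ns$ that
\[
\Big(\prod_{\rm slow}(1-\lambda^{-k}S^k)\prod_{\rm fast}(1-\lambda^sS^{-s})\,\phi\Big)(n)=0 .
\]
Let $n\in[a,b]$ and expand the product. All arguments of $\phi$ lie in $[0,b+Nk]\subset[0,T']$. One term is $\phi(n)$. The other terms without a fast factor have arguments at least $k$ and coefficients of total modulus at most $4^N$. The terms with a fast factor have coefficients of total modulus at most $4^N\delta/4$. Hence
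\[
\|\phi(n)\|\le4^N\delta+4\cdot4^N\delta/4=\eps .
\]
As $b\le q\le T-b$, the segment is $\eps$-repeated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take a model of size $N$ that satisfies~\eqref{eq:accuracy}. The components of $G_u(n)$ lie in $\operatorname{span}\vpsi$, so $W(\eps,T)\le N$; a projection bound of this kind also appears in~\cite{kd}. By the Cayley--Hamilton theorem, $\chi(S)G_u=0$ for the characteristic polynomial $\chi$ of $K(u)$. A segment that is $\eps$-repeated for $G_u$ is $3\eps$-repeated for $F_u$, so Lemma~\ref{lem:transients} gives the bound on $D(3\eps,T)$. Finally, the shifts of $G_u$ span a space of dimension at most $N$. If the model is accurate up to time $2T$, they approximate the rows of the Hankel matrix of $F_u$ within $\eps$, and so $R(\eps,T)\le N$.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:free} and~\ref{cor:stable}}
\label{app:cor}

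\begin{proof}[Proof of Corollary~\ref{cor:free}]
Clearly (c) implies (a). In the other implications $0<\eps\le\frac12$ is arbitrary, so constant factors in front of $\eps$ are harmless.

Assume (a), and let $N_*=\sup_TN(\eps,T)$. Theorem~\ref{thm:main}(ii) gives $W(\eps,T)\le N_*$ and $R(\eps,T)\le N_*$ for all $T$. By the volume bound, any finite set of points $F_u(n)$ with mutual distances greater than $3\eps$ has at most $(9/\eps)^{N_yN_*}$ elements. This proves total boundedness. Now fix $u$. For each $T$, Lemma~\ref{lem:classes} splits $\{0,\dots,T\}$ into at most $(9/\eps)^{N_*}$ labelled classes. Along a diagonal subsequence of horizons, the label of each integer is eventually constant. The limiting labels split $\N_0$ as required in (b), with $3\eps$ in place of $\eps$.

Assume (b). Total boundedness gives one finite-dimensional $E$ such that all $F_u(n)$ are within $\eps$ of $E^{N_y}$. For every $u$ and $T$, choosing one row from each class gives $R(F_u;\eps,T)\le M$, and Lemma~\ref{lem:classes} gives $D(F_u;3\eps,T)\le M+1$. So Proposition~\ref{prop:single} applies with $\Delta$ independent of $u$ and $T$, and Lemma~\ref{lem:assembly} yields (c).

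Finally, let $K_T$ be the family in (c) at horizon $T$. For each $u$, let $K_\infty(u)$ be a limit point of the bounded sequence $K_T(u)$. For each fixed $n$, inequality~\eqref{eq:accuracy} passes to the limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
Since $f$ and $g$ are continuous, $(\mathrm H_T)$ holds for all $T$. Let $X_1,\dots,X_M$ be the cells, which we may assume nonempty. Pick $x_i\in X_i$, and put $y_{u,i}(n)=g(f_u^n(x_i))\in\R^{N_y}$. By~\eqref{eq:stable},
\[
\Big\|F_u(n)-\sum_i\mathbf 1_{X_i}\,y_{u,i}(n)\Big\|\le\eps/2 .
\]
Fix $u$ and $i$, and group the times $k$ by the cell that contains $f_u^k(x_i)$. For $k$ and $l$ in the same group, \eqref{eq:stable} gives $|y_{u,i}(k+n)-y_{u,i}(l+n)|\le\eps/2$ for all $n$. As in the previous proof, Proposition~\ref{prop:single} applies to $y_{u,i}$ at accuracy $\eps/2$, with $r=M$ and $d=M+1$. It gives a $\Delta$-realization with error at most $9\eps/2$, where
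\[
\Delta=\lceil CM^2\log(2M)\,\eps^{-2}\log(1/\eps)\rceil .
\]
Take the direct sum over $i$, multiplying the $i$th output by $\mathbf 1_{X_i}$. This is an $M\Delta$-realization for $F_u$ with error at most $5\eps$. Apply Lemma~\ref{lem:assembly} with $E=\operatorname{span}\{\mathbf 1_{X_i}\}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:switch}}
\label{app:switch}

We use the standard realization of a function on words from its Hankel matrix~\cite{fliess}, and the fact that every nonempty compact topological semigroup contains an idempotent~\cite{numakura}.

\begin{proof}
\textbf{Step 1: a representation by contractions.}
The least size is nondecreasing in $T$. Suppose that it is at most $N$ for every $T$. For an input word $w=(u_0,\dots,u_{n-1})$, let $y(w)=\int g(x_n)\,dm(x_0)$. Let $\hat y_T(w)$ be the integral of the prediction of a model of size at most $N$ that is accurate up to time $T$. The matrix $(\hat y_T(vw))_{v,w}$ has rank at most $N$. Let $\hat y$ be the pointwise limit of $\hat y_T$ along a free ultrafilter. Then $|\hat y-y|\le\eps$, and $(\hat y(vw))_{v,w}$ has rank at most $N$, because its minors of order $N+1$ vanish.

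Let $Y$ be the span of the bounded functions $v\mapsto\hat y(vw)$, with the supremum norm. It is finite dimensional. The operators $(\rho(w)h)(v)=h(vw)$ on $Y$ have norm at most one and satisfy $\rho(ww')=\rho(w)\rho(w')$. For an operator $A$ on $Y$, let $\ell(A)$ be the value of $A\hat y$ at the empty word. Then $\ell$ is linear and $\ell(\rho(w))=\hat y(w)$.

\textbf{Step 2: small inputs act recurrently.}
A \emph{$\delta$-loop} is a word with sum zero whose partial sums lie in $[-\delta,\delta]$. The closure $\mathcal M_\delta$ of the image of the $\delta$-loops under $\rho$ is a compact semigroup. The least rank in $\mathcal M_\delta$ is a bounded, monotone, integer-valued function of $\delta$. It therefore has a constant value $r$ for all small $\delta$. Fix $0<\delta\le1$ so small that the value is $r$ at both $\delta$ and $2\delta$. The closed semigroup generated by an element of $\mathcal M_\delta$ of rank $r$ contains an idempotent $e$, which also has rank $r$.

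Regard $\pm\delta$ as one-letter words, and put $A_\pm=e\rho(\pm\delta)e$. We claim that $e$ is a limit point of each of the sequences $(A_\pm^n)_{n\ge1}$. This is trivial if $r=0$, so let $r\ge1$. We have $A_+A_-\in\mathcal M_{2\delta}$. If its determinant on $eY$ had modulus less than one, a limit point of its powers would be an element of $\mathcal M_{2\delta}$ of rank less than $r$. Since $\|A_\pm\|\le1$, it follows that both $A_+$ and $A_-$ have determinant of modulus one on $eY$. Each preserves volume and maps the unit ball of $eY$ into itself, hence onto itself. Thus both lie in the compact isometry group of $eY$, and their powers return arbitrarily close to the identity of $eY$. This proves the claim.

\textbf{Step 3: the true system does not return.}
Since $\sigma(t)\ge\min(t,1)$, induction on $n$ gives
\[
x_n\ge\min\Big(x_0+s_n,\ \min_{1\le k\le n}(1+s_n-s_k)\Big),\qquad s_k=u_0+\dots+u_{k-1}.
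\]
Let $l$ be a $\delta$-loop, let $n\delta\ge3$, and let $w$ consist of $n$ copies of the word $l\,\delta\,l$. The sum of $w$ is $n\delta$, and its partial sums are at most $(n+1)\delta$. So the final state is at least $1-\delta$ for every $x_0$, and $y(w)\ge(1-\delta)/2$. Letting $\rho(l)\to e$ gives $\ell(A_+^n)\ge(1-\delta)/2-\eps$. By Step~2,
\[
\ell(e)\ge(1-\delta)/2-\eps .
\]
Since $\sigma$ is odd, the same argument with $A_-$ gives $\ell(e)\le-(1-\delta)/2+\eps$. Thus $\eps\ge(1-\delta)/2$ for all small $\delta$, which contradicts $\eps<\frac12$.
\end{proof}

\end{document}
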